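# A short proof of the facet theorem for tilted flow cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Lim, Linderoth and Luedtke introduced tilted inequalities for sets with indicator variables and separable concave constraints. Their two principal results are the convex hull of a four-dimensional set and a sufficient condition for a tilted flow cover inequality to define a facet. We give short, elementary proofs of both, and of the accompanying validity theorems, under the original hypotheses. In particular, each concave function used for tilting is assumed not to be affine between the bounds on its variable. The convex hull is obtained from an explicit convex combination of four points. For the facet theorem, we add one infeasible point to the face and show that the resulting set spans the space, so that no coefficient of the facet has to be recovered. Under the same conditions on the cover, this proof also allows outflow arcs to be tilted.

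**Mathematics Subject Classification** 90C11 · 90C26

## 1 Introduction

Flow cover inequalities [10, 11] are among the standard cutting planes for fixed-charge problems. When the flows also carry concave costs, these inequalities say nothing about the cost variables. Lim, Linderoth and Luedtke [6] showed how to bring the cost variables into the cuts by an operation that they call *tilting*. This paper gives simpler proofs of their theorems.

The basic object is the set

$$Q:=\{(x,z,t)\in\mathbb R\times\{0,1\}\times\mathbb R:\ \ell z\le x\le uz,\ t\ge f(x)\},$$

where $0\le \ell<u$ and $f:\mathbb R\to\mathbb R$ is concave with $f(0)=0$. We call the points of $Q$ *states*, and we name the states

$$\mathbf 0:=(0,0,0),\qquad e:=(0,0,1),\qquad q(\xi):=(\xi,1,f(\xi))\quad\text{for }\xi\in[\ell,u].$$

When there are several such sets, their data carry a subscript $i$. We write $a^+:=\max\{a,0\}$ and $[n]:=\{1,\dots,n\}$. For an index set $S$ we write $u(S):=\sum_{i\in S}u_i$, and similarly for other vectors.

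The result of [6] with the most involved proof is the facet theorem, [6, Theorem 5]. That proof, the only one we know, is modeled on one of Van Roy and Wolsey [11]. It lists $3n$ tight points, where $n$ is the number of arcs. Three lemmas and a closing argument then solve for every coefficient of a hyperplane through these points. We require the hyperplane to pass through one further point, the infeasible point at which all arcs of the cover are full. It then remains only to show that an affine function is zero, and one construction does this for every arc that appears in the inequality.

The tilted inequalities, the four points used in Sect. 2, and the facet conditions are due to [6]. Our tight points are variants of those used there. Proving a facet by examining the equations that hold on it is the usual indirect method [9]. Underestimating a concave function by chords is classical [3]. So is deriving flow cover inequalities by complementing variables and using sub- or superadditive functions; see, e.g., [4, 7, 8]. More recent convexification results concern different sets, such as separable power functions over a simplex [2] and a concave function of a linear form in integer variables [5].

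Section 2 treats the four-dimensional set. Section 3 treats the single node flow set and contains the proof of the facet theorem. Section 4 deals with lot-sizing, and Sect. 5 concludes. The results correspond to those of [6] as follows.

- Theorem 1 gives the convex hull results [6, Theorems 1–3], without polarity or disjunctive programming.
- Theorems 2, 3 and 5 give the validity results [6, Theorems 4, 6 and 7], without induction on the tilted arcs.
- Theorem 4 gives the facet theorem [6, Theorem 5]. It also covers tilted outflow arcs, for which [6] proves validity only.

The only outside result used in a proof is the validity of the $(\ell,S)$ inequalities, and it is needed only in Sect. 4.

## 2 A four-dimensional set with one concave constraint

Let

$$\varphi(x,z):=\max\{a_1x+b_1z,\ a_2x+b_2z\},\qquad a_1>a_2,\qquad \ell<m:=\frac{b_2-b_1}{a_1-a_2}<u,$$

and consider the set

$$ST_\le:=\{(s,x,z,t)\in\mathbb R\times Q:\ s+\varphi(x,z)\le\gamma\}.$$

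As in [6], we assume that $f$ is not affine on $[\ell,u]$.

We compare both $f$ and $\varphi$ with their secants. Let

$$\bar f(x,z):=f(\ell)z+\frac{f(u)-f(\ell)}{u-\ell}(x-\ell z),$$

and let $\bar\varphi(x,z)$ be the linear function that agrees with $\varphi$ at $(\ell,1)$ and $(u,1)$. The gaps $\delta:=f(m)-\bar f(m,1)$ and $\kappa:=\bar\varphi(m,1)-\varphi(m,1)$ are positive, because $f$ is concave, $\varphi(\cdot,1)$ is convex, and neither is affine on $[\ell,u]$. Define

$$\theta(x,z):=\min\Big\{\frac{x-\ell z}{m-\ell},\ \frac{uz-x}{u-m}\Big\},\qquad \tau(x,z,t):=\frac{t-\bar f(x,z)}{\delta}.$$

The linear function $\bar\varphi-(a_2x+b_2z)$ is $0$ at $(\ell,1)$ and $\kappa$ at $(m,1)$, so it is $\kappa$ times the first term of $\theta$. Likewise, $\bar\varphi-(a_1x+b_1z)$ is $\kappa$ times the second term. Hence

$$\varphi=\bar\varphi-\kappa\theta\quad\text{on }\mathbb R^2. \tag{1}$$

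Replacing $\theta$ by $\tau$ gives a linear function of $(x,z,t)$, which we call the *tilt* of $\varphi$:

$$\Lambda:=\bar\varphi-\kappa\tau .$$

**Lemma 1** *On $Q$ we have $\tau\ge\theta$, or equivalently $\Lambda\le\varphi$. Equality holds at the states $\mathbf 0,q(\ell),q(m),q(u)$, and these are affinely independent.*

*Proof* If $z=0$, then $x=0$ and $\tau=t/\delta\ge0=\theta$, with equality at $\mathbf 0$. If $z=1$, then $\tau(x,1,t)\ge\tau(q(x))$. The function $x\mapsto\tau(q(x))$ is concave and takes the values $0,1,0$ at $\ell,m,u$. It is therefore at least the piecewise linear interpolant of these values, which is $\theta(x,1)$. In the coordinates $(x,z,\tau)$, the four states are $(0,0,0)$, $(\ell,1,0)$, $(m,1,1)$ and $(u,1,0)$, which are affinely independent. □

Thus $\Lambda$ is the unique linear function that agrees with $\varphi$ at $q(\ell),q(m),q(u)$. These are the three equations that define the tilting coefficients in [6, Eq. (8)]. They have no solution if $f$ is affine on $[\ell,u]$, so the assumption on $f$ is needed for the tilt to exist.

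**Theorem 1** *Under the assumptions of this section, $\operatorname{conv}(ST_\le)$ is the solution set of*

$$z\le1,\quad \ell z\le x\le uz,\quad s+\varphi(x,z)\le\gamma,\quad t\ge\bar f(x,z),\quad s+\Lambda(x,z,t)\le\gamma, \tag{2}$$

*and the last inequality defines a facet.*

*Proof* Put $\sigma:=(s+\bar\varphi(x,z)-\gamma)/\kappa$, and use $(\sigma,x,z,\tau)$ as affine coordinates on $\mathbb R^4$. By (1), the five conditions in (2) read

$$z\le1,\qquad 0\le\theta,\qquad \sigma\le\theta,\qquad 0\le\tau,\qquad \sigma\le\tau .$$

They define a convex set. The first three hold on $ST_\le$ by definition, and the last two follow from $\theta\le\tau$.

Conversely, extend the states $\mathbf 0,q(\ell),q(m),q(u)$ to points of $ST_\le$ by setting $\sigma=\theta$. This gives

$$(0,0,0,0),\qquad(0,\ell,1,0),\qquad(1,m,1,1),\qquad(0,u,1,0).$$

Given a solution of (2), let $\rho:=\sigma^+$ and assign to these points the weights

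$$1-z,\qquad \frac{uz-x-\rho(u-m)}{u-\ell},\qquad \rho,\qquad \frac{x-\ell z-\rho(m-\ell)}{u-\ell}.$$

The weights are nonnegative because $z\le 1$ and $0\le\rho\le\theta$. They sum to one, and the resulting point is $(\rho,x,z,\rho)$. We have $\sigma\le\rho\le\tau$, and $\operatorname{conv}(ST_\le)$ is closed under decreasing $s$ and increasing $t$. So the given solution lies in $\operatorname{conv}(ST_\le)$.

Finally, the four points are affinely independent and satisfy $\sigma=\tau$, while increasing $t$ gives feasible points with $\sigma<\tau$. Hence $\sigma\le\tau$ defines a facet. □

In [6], the first three conditions of (2) are replaced by $(s,x,z)\in\operatorname{conv}(S_\le)$, where $S_\le$ is the projection of $ST_\le$ onto $(s,x,z)$. The set so described lies between $\operatorname{conv}(ST_\le)$ and the solution set of (2), so that form of the theorem follows.

The results for the reversed constraints $s+a_jx+b_jz\ge\gamma$, $j=1,2$, follow by negating $s,\gamma,a_j,b_j$ and exchanging the two indices. The facet is then $s+\Lambda'\ge\gamma$, where the linear function $\Lambda'$ agrees with $\min_j(a_jx+b_jz)$ at $q(\ell),q(m),q(u)$.

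*Example* (from [6]). Let $f(x)=-x^2$, $[\ell,u]=[0,8]$ and $\varphi=(x-7z)^+$. Then $\bar\varphi=x/8$, $\kappa=7/8$ and $\tau=(t+8x)/7$, so $\Lambda=-(t+7x)/8$.

## 3 Application to the single node flow set

Let $N$ be a set of $n$ arcs, partitioned into inflow arcs $N^+$ and outflow arcs $N^-$. Each arc $i$ has a state set $Q_i$ with $\ell_i=0<u_i$. The *concave single node flow set* is

$$X:=\{(x,z,t)\in\mathbb R^{3n}:\ x(N^+)-x(N^-)\le d,\ \ (x_i,z_i,t_i)\in Q_i\text{ for }i\in N\}.$$

Whenever arc $i$ is tilted, we assume that $f_i$ is not affine on $[0,u_i]$. The functions on the other arcs may be affine. Lemma 1 is the only result of Sect. 2 that we use.

### 3.1 Valid inequalities for $X$

Since Lemma 1 is a pointwise bound, it can be applied to many arcs at once.

**Theorem 2** *Let $\sum_{i\in N}(\alpha_ix_i+\beta_iz_i)\le\gamma$ be valid for $X$. Let $F\subseteq N^+$ be a set of arcs with $\alpha_i>0$, $\beta_i<0$, $\alpha_iu_i+\beta_i>0$ and $f_i$ not affine on $[0,u_i]$. If $\Lambda_i$ is the tilt of $(\alpha_ix_i+\beta_iz_i)^+$, then*

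$$\sum_{i\in N\setminus F}(\alpha_ix_i+\beta_iz_i)+\sum_{i\in F}\Lambda_i(x_i,z_i,t_i)\le\gamma$$

*is valid for $X$.*

*Proof* Take a point of $X$, and reset to $\mathbf 0$ each arc $i\in F$ with $\alpha_ix_i+\beta_iz_i<0$. No inflow increases, so the new point lies in $X$. The given inequality at the new point says that the original point satisfies

$$\sum_{i\in N\setminus F}(\alpha_ix_i+\beta_iz_i)+\sum_{i\in F}(\alpha_ix_i+\beta_iz_i)^+\le\gamma .$$

Now apply Lemma 1 to each $i\in F$. □

### 3.2 Tilted flow cover inequalities

Let $C^+\subseteq N^+$ and $C^-\subseteq N^-$ satisfy $\mu:=u(C^+)-u(C^-)-d>0$, and let $L^-\subseteq N^-\setminus C^-$. Choose sets $F\subseteq C^+$ and $G\subseteq L^-$ of arcs to be tilted, such that

$$u_i>\mu\ \text{ and }\ f_i\text{ is not affine on }[0,u_i]\qquad\text{for }i\in F\cup G. \tag{3}$$

Let $\Lambda_i$ be the tilt of

$$\varphi_i:=\begin{cases}\max\{x_i-(u_i-\mu)z_i,\ 0\}&\text{for }i\in F,\\ \max\{-\mu z_i,\ -x_i\}&\text{for }i\in G.\end{cases}$$

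The breakpoint $m$ is $u_i-\mu$ in the first case and $\mu$ in the second. Put

$$K:=C^+\setminus F,\qquad L:=L^-\setminus G,\qquad R:=N^-\setminus(C^-\cup L^-),\qquad c_i:=\min\{u_i,\mu\}.$$

The *tilted simple generalized flow cover inequality* [6, Eq. (19)] is

$$\sum_{i\in K}\big(x_i-(u_i-\mu)^+z_i\big)-\sum_{i\in L}c_iz_i-x(R)+\sum_{i\in F\cup G}\Lambda_i\ \le\ d+u(C^-)-\sum_{i\in C^+}(u_i-\mu)^+. \tag{4}$$

We rewrite (4) relative to the point at which the arcs of $C^+$ are full. Let $A:=K\cup F\cup L\cup G\cup R$. For each $i\in A$, Table 1 defines two affine functions $y_i$ and $w_i$ of $(x_i,z_i,t_i)$, a base state $p_i$, and a set $E_i$ of further states. In the first row, $T_i:=\max_{[0,u_i]}f_i$, so that the flow in $p_i$ can be lowered without changing $t_i$.

**Table 1** Functions and states attached to the arcs of $A$

| Arcs | $y_i$ | $w_i$ | $p_i$ | $E_i$ |
|---|---|---|---|---|
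| $K$ | $u_i-x_i$ | $c_i-x_i+(u_i-c_i)z_i$ | $(u_i,1,T_i)$ | $\mathbf 0,\ e,\ q_i(u_i-c_i)$ |
| $F$ | $u_i-x_i$ | $\mu-\Lambda_i$ | $q_i(u_i)$ | $\mathbf 0,\ q_i(0),\ q_i(u_i-\mu)$ |
| $L$ | $x_i$ | $c_iz_i$ | $\mathbf 0$ | $e,\ q_i(c_i),\ q_i(u_i)$ |
| $G$ | $x_i$ | $-\Lambda_i$ | $\mathbf 0$ | $q_i(0),\ q_i(\mu),\ q_i(u_i)$ |
| $R$ | $x_i$ | $x_i$ | $\mathbf 0$ | $e,\ q_i(0),\ q_i(c_i)$ |

Since $(u_i-\mu)^+=u_i-c_i$, the left side of (4) is $c(C^+)-w(A)$ and the right side is $c(C^+)-\mu$. So (4) is the inequality

$$w(A)\ge\mu. \tag{5}$$

By the definition of $\mu$, the flow constraint of $X$ is

$$y(A)\ \ge\ \mu+x(N^+\setminus C^+)+\big(u(C^-)-x(C^-)\big). \tag{6}$$

The next lemma compares (5) with (6) one arc at a time.

**Lemma 2** *For $i\in A$ we have $w_i\ge\min\{y_i,\mu\}$ on $Q_i$, with equality on $E_i\cup\{p_i\}$. In particular, $w_i=y_i=0$ at $p_i$. The set $E_i\cup\{p_i\}$ affinely spans $\mathbb R^3$, provided that $u_i>\mu$ if $i\in L$.*

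*Proof* On $Q_i$, the function $\min\{y_i,\mu\}$ equals $\mu-\varphi_i$ for $i\in F$ and $-\varphi_i$ for $i\in G$. For these arcs the statement is Lemma 1.

Let $i\in K\cup L\cup R$. If $z_i=0$, then $x_i=0$ and equality holds. If $z_i=1$ and $i\in K\cup R$, then $w_i=y_i$, and the listed states with $z_i=1$ have $y_i\le\mu$. If $z_i=1$ and $i\in L$, then $w_i=c_i\ge\min\{x_i,\mu\}$, with equality for $x_i\ge c_i$. In these three rows the listed states are $\mathbf 0$, $e$, and two states with $z_i=1$. Under the proviso the last two have different flows, so the four are affinely independent. □

**Theorem 3** *Under (3), inequality (4) is valid for $X$.*

*Proof* At a point of $X$ we have $y_i\ge0$ for all $i\in A$, and $y(A)\ge\mu$ by (6). By Lemma 2,

$$w(A)\ge\sum_{i\in A}\min\{y_i,\mu\}\ge\min\{y(A),\mu\}=\mu. \qquad\square$$

We now come to the facet theorem. The case $G=\emptyset$ is [6, Theorem 5]. The further hypothesis $d>0$ stated there follows from (i) and (ii) below.

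**Theorem 4** *In addition to (3), suppose that (i) $C^-=\emptyset$, (ii) $u_k>\mu$ for some $k\in C^+$, (iii) $u_i>\mu$ for all $i\in L^-$, and (iv) $u(C^+\setminus F)>\mu$. Then (4) defines a facet of $\operatorname{conv}(X)$.*

*Proof* Let $\Phi:=\{(x,z,t)\in X:\ w(A)=\mu\}$. By (i), the flow constraint (6) reads

$$y(A)\ge\mu+x(N\setminus A).$$

Set $p_i:=\mathbf 0$ for $i\notin A$, and let $p:=(p_i)_{i\in N}$. At this infeasible point, $w(A)=y(A)=0$. For $j\in K$, lowering the flow $x_j$ in $p_j$ by any amount in $[0,u_j]$ gives a state, and it raises both $w_j$ and $y_j$ by that amount.

Lowering all flows on $K$ to zero gives a point of $X$ with $w(A)=u(K)>\mu$. The valid inequality (5) therefore defines a proper face. It suffices to show that $\Phi\cup\{p\}$ affinely spans $\mathbb R^{3n}$, for then $\dim\Phi\ge3n-1$.

Let $h$ be an affine function that vanishes on $\Phi\cup\{p\}$. Since $h(p)=0$, we can write

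$$h=\sum_{i\in N}h_i(x_i,z_i,t_i),\qquad\text{with } h_i\text{ affine and }h_i(p_i)=0 .$$

We show that $h=0$.

*Step 1: $h$ does not depend on the flows on $K$.* Starting from $p$, lower these flows by any vector $\Delta\in\prod_{j\in K}[0,u_j]$ with $\Delta(K)=\mu$. The result has $w(A)=y(A)=\mu$, so it lies in $\Phi$. Hence the vector of coefficients of $(x_j)_{j\in K}$ in $h$ is orthogonal to $\Delta$. Since $0<\mu<u(K)$, the hyperplane $\Delta(K)=\mu$ meets the interior of the box and misses the origin. These vectors $\Delta$ therefore span $\mathbb R^K$, and the coefficients are zero.

*Step 2: $h_i=0$ for $i\in A$.* Let $v\in E_i$. By Lemma 2, $w_i(v)=\min\{y_i(v),\mu\}\in[0,\mu]$. Starting from $p$, put arc $i$ in state $v$, and lower the flows on $K\setminus\{i\}$ by a total of $\mu-w_i(v)$. By (iv) there is enough flow to do so:

- if $i\notin K$, the total is at most $\mu<u(K)$;
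- if $i\in K$, then $w_i(v)=c_i$, and the total is $(\mu-u_i)^+\le u(K\setminus\{i\})$.

The resulting point has $y(A)\ge w(A)=\mu$, so it lies in $\Phi$. By Step 1, the value of $h$ there is $h_i(v)$. Thus $h_i$ vanishes on $E_i\cup\{p_i\}$, which affinely spans $\mathbb R^3$ by Lemma 2 and (iii).

*Step 3: $h_i=0$ for $i\notin A$.* Starting from $p$, put the arc $k$ of (ii) in state $\mathbf 0$. Then $w(A)=\mu$ and $y(A)=u_k>\mu$. For small $\varepsilon>0$, we thus obtain a point of $\Phi$ by putting arc $i$ in any of the affinely independent states $\mathbf 0,e,q_i(0),q_i(\varepsilon)$. Since $h_k=0$ by Step 2, $h_i$ vanishes at all four. □

*Example* (from [6]). Take four inflow arcs with $u=(2,3,5,8)$, no outflow arcs, $d=10$ and $f_i(x)=-x^2$. The cover $C^+=\{2,4\}$ has $\mu=1$. For $F=\{4\}$, inequality (5) is

$$\big(1-x_2+2z_2\big)+\Big(1+\tfrac18(t_4+7x_4)\Big)\ge1,$$

and it defines a facet by Theorem 4. The point $p$ has flows $(0,3,0,8)$, one unit more than $d$ allows, and both summands vanish there.

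## 4 Application to lot-sizing

Consider $n$ periods with demands $d_i\ge0$ and state sets $Q_i$ with $\ell_i=0$. The *concave lot-sizing set* $X^{\mathrm{CLS}}$ consists of the points $(x,z,t,r)$ with

$$(x_i,z_i,t_i)\in Q_i,\qquad r_i\ge0,\qquad r_{i-1}+x_i=d_i+r_i\qquad\text{for }i\in[n],$$

where $r_i$ is the inventory after period $i$ and $r_0=0$. Let $D_{ik}:=d_i+\dots+d_k$. For every $k\in[n]$ and $S\subseteq[k]$, all such points satisfy the $(\ell,S)$ inequality of Barany, Van Roy and Wolsey [1], written here with $k$ in place of $\ell$:

$$\sum_{i\in S}(x_i-D_{ik}z_i)\le r_k. \tag{7}$$

**Theorem 5** *Let $k\in[n]$ and $F\subseteq S\subseteq[k]$. For $i\in F$, suppose that $0<D_{ik}<u_i$ and that $f_i$ is not affine on $[0,u_i]$, and let $\Lambda_i$ be the tilt of $(x_i-D_{ik}z_i)^+$. Then*

$$\sum_{i\in S\setminus F}(x_i-D_{ik}z_i)+\sum_{i\in F}\Lambda_i(x_i,z_i,t_i)\le r_k$$

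*is valid for $X^{\mathrm{CLS}}$.*

*Proof* Given a point of $X^{\mathrm{CLS}}$, delete from $S$ each $i\in F$ with $x_i-D_{ik}z_i<0$. Inequality (7) for the remaining set is

$$\sum_{i\in S\setminus F}(x_i-D_{ik}z_i)+\sum_{i\in F}(x_i-D_{ik}z_i)^+\le r_k .$$

Now apply Lemma 1 to each $i\in F$. □

The condition $D_{ik}>0$ is implicit in [6, Theorem 7], since without it the equations there do not determine the tilting coefficients.

## 5 Conclusion

The validity of the tilted inequalities rests on a single bound, $\tau\ge\theta$, which says that a concave function lies above two of its chords. The same bound leads to an explicit convex decomposition of the four-dimensional hull. For flow covers, measuring each arc from the full cover puts the inequality in the form $w(A)\ge\mu$, and the facet property reduces to finding four affinely independent states for each arc. We have not addressed the question, raised in [6], of when tilting an arbitrary base inequality produces a facet.
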